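# Nested Paths with Overlaps: When Does the Latent Group Lasso Keep What It Selects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an orthonormal design, the Lasso and the group Lasso never discard a variable when the regularization is decreased. We ask which collections of overlapping groups give the latent group Lasso the same property. The selected groups are nested along the path, for all weights and all data, if and only if the collection avoids two overlap patterns, one on three groups and one on four. We also give exact criteria for monotone coefficients and for nested supports. These hold for intervals under any weights, and we prove both properties for the graph Lasso with equal weights. In general, however, $m$ groups can produce $2^{m-1}+1$ supports along one path, which is optimal within a factor two. The growth remains exponential for groups of size three with equal weights.

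## 1. Introduction

The regularization path of a sparse estimator is often read as a ranking: variables enter one after another, and those that enter first matter most. Correlated covariates can spoil this reading, since a variable may enter and later leave. With an orthonormal design, the Lasso and the group Lasso (Yuan and Lin, 2006) are thresholding rules, and the ranking is well defined.

The latent group Lasso, analyzed by Obozinski, Jacob and Vert (2011), extends the group Lasso to overlapping groups and selects supports that are unions of groups. These authors introduced the *group-support* of a vector, and used the orthonormal case to discuss the choice of weights. We ask whether the path is still a ranking in that case.

It need not be. With groups $\{1,2\},\{1,3,4\},\{1,5,6\}$, the usual weights $\sqrt{|g|}$ and observations $(30,1,10,10,10,10)$, the second variable is selected at $\lambda\approx7.07$ and discarded at $\lambda\approx2.52$. At the level of groups, all such behavior comes from two submatrices of the incidence matrix, whose rows are variables and whose columns are groups:

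$$
F_3=\begin{pmatrix}1&0&0\\0&1&0\\1&1&1\end{pmatrix},\qquad
F_4=\begin{pmatrix}0&1&0&0\\1&1&1&0\\1&1&0&1\\1&0&1&1\end{pmatrix}.
$$

Our contributions are the following.

- We prove that group-supports are nested for all weights and data if and only if neither $F_3$ nor $F_4$ occurs (Theorem 8).
- We characterize the collections whose coefficients are monotone, and those whose supports are nested (Theorem 9). Intervals, circular arcs and unions of two hierarchies have both properties.
- We show that the graph Lasso with equal weights has monotone coefficients on every graph (Theorem 11).
- We determine the largest number of supports on a path with $m$ groups up to a factor two, and give exponential examples just outside the positive results (Theorem 12).

Sections 2 and 3 set up the problem, and Section 4 describes the directions in which a path can move. Sections 5 and 6 contain the characterizations, which Section 7 illustrates. Section 8 treats the graph Lasso and Section 9 the worst case.

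## 2. Notations

Let $\mathcal G$ be a set of $m$ nonempty groups covering $[1,p]$, with weights $d_g>0$. We write $\mathbf 1_g$ for the indicator of $g$ and $\mathbf 1$ for the all-ones vector. For $x\in\mathbb R^p$, $x_g$ agrees with $x$ on $g$ and vanishes elsewhere, and $x(g)=\sum_{i\in g}x_i$. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm.

The incidence matrix $B$ has columns $\mathbf 1_g$. Its submatrix with columns in $\mathcal H$ is $B_{\mathcal H}$, and $B_{I\mathcal H}$ keeps only the rows in $I$. We say that $B$ *contains* a matrix if it has it as a submatrix, up to permutations of rows and columns.

The latent group Lasso norm is

$$
\Omega(w)=\min\Big\{\sum_g d_g\|v^g\| \;:\; \sum_g v^g=w,\ \operatorname{supp}(v^g)\subset g\Big\}.
$$

Its dual ball is $K=\{\alpha:\|\alpha_g\|\le d_g\text{ for all }g\}$. Following Obozinski et al. (2011), the (strong) *group-support* of $w$ is the set of groups with $v^g\ne0$ in some optimal decomposition. A group is *redundant* if dropping its constraint leaves $K$ unchanged.

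## 3. The soft-thresholding path

Least squares regression with an orthonormal design reduces to

$$
\hat w(\lambda)=\operatorname*{argmin}_w\ \tfrac12\|y-w\|^2+\lambda\Omega(w),\qquad\lambda>0 .
$$

**Definition 1.** The path has *nested group-supports* (resp. *nested supports*) if the group-support (resp. support) of $\hat w(\lambda)$ is contained in that of $\hat w(\lambda')$ whenever $\lambda'<\lambda$. It has *monotone shrinkage* if each $|\hat w_i(\lambda)|$ is nonincreasing in $\lambda$.

### 3.1 Related work

For the Lasso with a general design, Efron et al. (2004) introduced the positive cone condition, a sign condition on the inverses of all Gram submatrices which guarantees a monotone path. Condition (c) of Theorem 8 plays the same role here. Unlike theirs, it reduces to a finite list of small patterns. Deducing the monotonicity of a convex program from signs in its constraint matrix is also the idea of Granot and Veinott (1985) for network flows.

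The positive results that we know for overlapping groups concern particular structures. When the squared weights form a submodular function, the proximal problem reduces to submodular minimizations with nested solutions (Obozinski and Bach, 2012). Yan and Bien (2017) solve it explicitly for a chain of nested groups. Closest to our question, Yan and Levin (2025) show that active groups stay active for an overlapping group Lasso estimator of node-sparse matrices. We are not aware of an earlier necessary and sufficient condition on $\mathcal G$.

Mairal and Yu (2012) proved that a Lasso path can have $(3^p+1)/2$ segments, using a very ill-conditioned design. In our examples the design is the identity. They adapt the doubling idea of Klee and Minty (1972), in forms close to those of Murty (1978) and Zadeh (1973).

## 4. Some properties of the path

### 4.1 Multipliers

Fix $(d,y,\lambda)$. For $\eta\in\mathbb R_+^{\mathcal G}$, set

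$$
\zeta=B\eta,\qquad \alpha_i=\frac{y_i}{\lambda+\zeta_i},\qquad x_i=\alpha_i^2 .\tag{1}
$$

We call $\eta$ a *multiplier* if $x(g)\le d_g^2$ for all $g$, with equality whenever $\eta_g>0$. The next lemma restates known optimality conditions (Obozinski et al., 2011; Villa et al., 2014).

**Lemma 2.** *The optimal decompositions of $\hat w(\lambda)$ are exactly the families $v^g=\eta_g\alpha_g$ with $\eta$ a multiplier, and then*

$$
\|v^g\|=d_g\eta_g,\qquad \hat w_i=y_i\,\frac{\zeta_i}{\lambda+\zeta_i}.\tag{2}
$$

*All multipliers give the same vector $\alpha=(y-\hat w)/\lambda$, which is the projection of $y/\lambda$ on $K$.*

**Proof.** The optimal decompositions are the minimizers of $\frac12\|y-\sum v^g\|^2+\lambda\sum d_g\|v^g\|$. With $\alpha=(y-\sum v^g)/\lambda$, optimality means that $\|\alpha_g\|\le d_g$ for all $g$, and that $\alpha_g=d_gv^g/\|v^g\|$ when $v^g\neq0$. Setting $\eta_g=\|v^g\|/d_g$ turns these conditions into the definition of a multiplier. They are also the optimality conditions of the projection. ∎

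A group is *tight* if $x(g)=d_g^2$, and *slack* otherwise. We call $(d,y,\lambda)$ *nondegenerate* if the indicators of the tight groups, restricted to $\operatorname{supp}(y)$, are linearly independent. We call it *regular* if in addition every tight group is in the group-support.

**Lemma 3.** *At a nondegenerate triple the multiplier is unique, and the multipliers of nearby triples converge to it. Near a regular triple, all triples are regular and have the same group-support.*

**Proof.** Multipliers vanish on slack groups, and $\alpha$ determines $\zeta$ on $\operatorname{supp}(y)$. This gives uniqueness. Multipliers are locally bounded, because $\sum d_g^2\eta_g=\Omega(\hat w)\le\|y\|^2/(2\lambda)$, and a limit of multipliers is a multiplier. This gives convergence. Slack groups therefore stay slack, and positive coordinates stay positive. ∎

### 4.2 Directions of the path

**Definition 4.** A vector $\beta\in\mathbb R^{\mathcal G}$ is *basic* if it is zero, or if it vanishes outside some $\mathcal H$ and solves $B_{I\mathcal H}\beta_{\mathcal H}=\mathbf 1$ for an invertible square submatrix $B_{I\mathcal H}$.

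One can always take $\mathcal H=\operatorname{supp}(\beta)$, by deleting the unused columns and then some rows. Basic vectors depend on neither the weights nor the data.

We will use a formula of Jacobi (see Ben-Tal and Teboulle, 1990), which follows from Cramer's rule and the Cauchy–Binet formula. If $A$ has independent columns and all $D_i>0$, the minimizer of $\sum_iD_i(b-A\beta)_i^2$ is a convex combination of the solutions of the invertible square subsystems of $A\beta=b$.

The following lemma compares any two points of the path, with no nondegeneracy assumption. Primes refer to $\lambda'$.

**Lemma 5.** *Let $\lambda'<\lambda$ and let $\eta$ be a multiplier at $\lambda$. There is a convex combination $\beta$ of basic vectors, each supported on groups that are tight at $\lambda$ or at $\lambda'$, with the following property. The vector $\tilde\eta=\eta+(\lambda-\lambda')\beta$ vanishes on the groups that are slack at $\lambda'$, and $B\tilde\eta=\zeta'$ on $\operatorname{supp}(y)$.*

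**Proof.** Let $\eta'$ be a multiplier at $\lambda'$. Put $S=\operatorname{supp}(y)$, $\gamma=(\eta'-\eta)/(\lambda-\lambda')$, $\mathcal H=\operatorname{supp}(\gamma)$ and $z=x'-x$. Since

$$
(\lambda+\zeta_i)-(\lambda'+\zeta_i')=(\lambda-\lambda')\big(1-(B\gamma)_i\big),
$$

equation (1) gives $z_i=D_i(1-(B\gamma)_i)$ with $D_i>0$ for $i\in S$. Outside $S$ we have $z_i=0$.

If $\gamma_g>0$, then $g$ is tight at $\lambda'$, so $z(g)\ge0$. If $\gamma_g<0$, then $g$ is tight at $\lambda$, so $z(g)\le0$. Hence $z(g)=E_g\gamma_g$ with $E_g\ge0$ for all $g\in\mathcal H$. These are the normal equations which say that $\gamma$ minimizes, over $\mathbb R^{\mathcal H}$,

$$
\beta\mapsto\sum_{i\in S}D_i\big(1-(B\beta)_i\big)^2+\sum_{g:\,E_g>0}E_g\beta_g^2 .
$$

Let $\beta$ be a minimizer with minimal support. The columns of this least squares problem indexed by $\operatorname{supp}(\beta)$ are independent, since a dependence could be used to cancel a coordinate. By Jacobi's formula, $\beta$ is a convex combination of solutions of invertible systems made of equations $(B\beta)_i=1$ and $\beta_g=0$. These solutions are basic and supported in $\mathcal H$.

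Two minimizers have the same residuals. So $B\beta=B\gamma$ on $S$, and $\tilde\eta_g=\eta'_g$ unless $g\in\mathcal H$ and $E_g=0$. In that remaining case $z(g)=0$, so $g$ is tight at both levels. ∎

Conversely, any negative sign in a basic vector can be observed on a path. Given $\mathcal H$ and $x^0>0$, call the weights *adapted* if $d_h^2=x^0(h)$ for $h\in\mathcal H$ and $d_h^2>x^0(h)$ for the other groups.

**Lemma 6.** *Let $\beta$ be basic with support $\mathcal H$. In each case below, there are $x^0>0$ and $y>0$ such that the conclusion holds for all adapted weights.*

*(i) If $\beta_g<0$, the path is regular with group-support $\mathcal H$ for $\lambda$ slightly above $1$, and regular with group-support $\mathcal H\setminus\{g\}$ for $\lambda$ slightly below $1$.*

*(ii) If $(B\beta)_i<0$, then $|\hat w_i(\lambda)|$ is strictly increasing near $\lambda=1$.*

**Proof.** Fix $\eta^0\ge0$ supported in $\mathcal H$, and put $y_j=\sqrt{x_j^0}\,(1+(B\eta^0)_j)$. For adapted weights, $\eta^0$ is a multiplier at $\lambda=1$ and the tight groups are those of $\mathcal H$. This point is therefore nondegenerate.

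Consider the equations $x(h)=x^0(h)$, $h\in\mathcal H$, in the unknown $\eta\in\mathbb R^{\mathcal H}$, with $x$ given by (1). At $\lambda=1$ and $\eta=\eta^0$, their Jacobian is $-2B_{\mathcal H}^\top DB_{\mathcal H}$, where $D$ is diagonal with entries $x_j^0/(1+(B\eta^0)_j)$. They thus have a locally unique smooth solution $\eta(\lambda)$, and

$$
-\dot\eta(1)=(B_{\mathcal H}^\top DB_{\mathcal H})^{-1}B_{\mathcal H}^\top D\mathbf 1 .
$$

As $x^0\to\mathbf 1_I$, with $I$ from Definition 4, this tends to $\beta_{\mathcal H}$.

For (i), take $\eta^0_g=0$ and $\eta_h^0=1$ on the rest of $\mathcal H$, and choose $x^0$ so that $\dot\eta_g(1)>0$. Slightly above $1$, $\eta(\lambda)$ is positive on $\mathcal H$ and is the multiplier. Slightly below $1$, Lemma 3 shows that every multiplier is close to $\eta^0$ and that the groups outside $\mathcal H$ are slack. If $g$ were tight, the multiplier would equal $\eta(\lambda)$, whose coordinate $g$ is negative. So $g$ is slack.

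For (ii), take $\eta^0$ positive on $\mathcal H$ with $(B\eta^0)_i<|(B\beta)_i|$. For $x^0$ close to $\mathbf 1_I$, the derivative of $\zeta_i/\lambda$ at $1$ is $(B\dot\eta(1))_i-(B\eta^0)_i>0$. We conclude by (2). ∎

## 5. Nested group-supports

The matrices $F_3$ and $F_4$ are invertible, with

$$
F_3^{-1}\mathbf 1=(1,1,-1)^\top,\qquad F_4^{-1}\mathbf 1=(-1,1,1,1)^\top,
$$

and $F_4$ does not contain $F_3$. The main combinatorial step is that there is no other minimal source of negative signs.

**Lemma 7.** *If a $0/1$ matrix has a basic vector with a negative entry, then it contains $F_3$ or $F_4$.*

**Proof.** Let $M=B_{I\mathcal H}$ be an invertible submatrix of smallest order for which $\beta=M^{-1}\mathbf 1$ has a negative entry. By minimality, $\beta$ has no zero entry. In this proof, a group means the trace on $I$ of an element of $\mathcal H$. No group equals $I$, since $\beta$ would then be a canonical basis vector.

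*Step 1: there is exactly one negative entry.* Let $q^i$ be column $i$ of $M^{-1}$ and put $r^i_h=q^i_h/\beta_h$. Suppose that $q^i_h\ne0$. By the cofactor formula, deleting row $i$ and column $h$ from $M$ leaves an invertible matrix. Its basic vector is $\beta-q^i/r^i_h$, which is nonnegative by minimality. Therefore

$$
r^i_g/r^i_h\ge1\qquad\text{whenever }\beta_g<0\text{ and }r^i_h\ne0 .\tag{3}
$$

Since $q^i\neq0$, it follows that $r^i_g\ne0$ for every $i$ when $\beta_g<0$. If two entries $\beta_g,\beta_{g'}$ were negative, (3) would give $r^i_g=r^i_{g'}$ for all $i$, and two rows of $M^{-1}$ would be proportional. So there is a single negative entry, say $\beta_g$. By (3) again, for each $i$ the nonzero numbers $q^i_h$ with $h\ne g$ all have the same sign.

*Step 2: the variables outside $g$.* Let $j\in I\setminus g$. For $i\ne j$ we have $\sum_{h\ni j}q^i_h=0$, so every term vanishes by Step 1. The rows of $M^{-1}$ indexed by the groups containing $j$ are thus all supported on $\{j\}$. Hence $j$ lies in exactly one group $h_j$, and $\beta_{h_j}=1$.

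As the rows of $M$ are distinct, $h_j\setminus g=\{j\}$. Moreover $h_j$ meets $g$. Otherwise $h_j=\{j\}$, so $q^j$ would be supported on $\{h_j\}$, contradicting $r^j_g\ne0$.

*Step 3: finding the pattern.* Assume that $M$ does not contain $F_3$. Fix $j\in I\setminus g$ and write $h=h_j$. Call a group $a\notin\{g,h\}$ a *partner* if it meets $g\cap h$. Since $\beta_g+\beta_h<1$, the partners cover $g\cap h$. Every partner satisfies

$$
g\setminus h\ \subset\ a\ \subset\ g .\tag{4}
$$

Indeed, a point of $a\setminus g$ would lie in $a$ alone, by Step 2. A point of $g\setminus(h\cup a)$ would lie only in $g$ among $g,h,a$. Either point would form $F_3$ together with $j$ and a point of $g\cap h\cap a$.

The set $g\setminus h$ is not empty. Otherwise, take $j'\in I\setminus h$. Then $j'\notin g$, and $h_{j'}$ meets $g=g\cap h$, so it is a partner that violates (4).

A partner differs from $g$, so by (4) it does not contain all of $g\cap h$. Choose a partner $a$ with $a\cap h$ maximal for inclusion, a point $i_2\in(g\cap h)\setminus a$, and a partner $b\ni i_2$. By maximality there is $i_1\in(a\cap h)\setminus b$. Finally, take $i_3\in g\setminus h$. The rows $j,i_1,i_2,i_3$ and the columns $g,h,a,b$ form $F_4$. ∎

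**Theorem 8.** *The following properties of $\mathcal G$ are equivalent.*

*(a) For all weights and all $y$, the group-supports are nested.*

*(b) For all weights, all $y$, all $\lambda'<\lambda$ and every optimal decomposition $(v^g)$ of $\hat w(\lambda)$, some optimal decomposition $(u^g)$ of $\hat w(\lambda')$ satisfies $\|u^g\|\ge\|v^g\|$ for all $g$.*

*(c) Every basic vector is nonnegative.*

*(d) $B$ contains neither $F_3$ nor $F_4$.*

*If (d) fails, then nesting fails on a nonempty open set of pairs $(d,y)$ for which no group is redundant.*

**Proof.** Lemma 7 gives (d)⇒(c). Under (c), the vector $\tilde\eta$ of Lemma 5 satisfies $\tilde\eta\ge\eta\ge0$, so it is a multiplier at $\lambda'$. By (2), this gives (b), which implies (a).

It remains to prove the last assertion. Let $\mathcal H$ be the set of columns of a copy of $F_3$ or $F_4$, and take $x^0,y$ from Lemma 6(i). Let $C$ be the convex cone generated by $\{\mathbf 1_h:h\in\mathcal H\}$.

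No other group has its indicator in $C$. Indeed, suppose that $\mathbf 1_k=B_{\mathcal H}\theta$ with $\theta\ge0$. For $F_3$, the last row gives $\sum_h\theta_h=1$. For $F_4$, the first row shows that the second coordinate of $\theta$ is $0$ or $1$. If it is $1$, the next two rows force the other coordinates to vanish. If it is $0$, the last row gives $\sum_h\theta_h=1$. In all cases $\mathbf 1_k$ is a convex combination of the $\mathbf 1_h$. As it is a vertex of the cube, $k\in\mathcal H$.

Fix $0<\kappa<\min_ix_i^0$, and for $\kappa'\ge0$ define

$$
d_k^2=x^0(k)+\kappa\operatorname{dist}(\mathbf 1_k,C)+\kappa'\|\mathbf 1_k\|,\qquad k\in\mathcal G .
$$

For $\kappa'=0$ these weights are adapted, so nesting fails between two regular points. By Lemma 3, it fails for all nearby $(d,y)$, and in particular for small $\kappa'>0$.

For such $\kappa'$, fix a group $k$. Let $s$ be a subgradient at $\mathbf 1_k$ of $\operatorname{dist}(\cdot,C)$, which is sublinear and 1-Lipschitz. The vector $x=x^0+\kappa s+\kappa'\mathbf 1_k/\|\mathbf 1_k\|$ is positive and satisfies $x(k)=d_k^2$. For $h\ne k$, the strict Cauchy–Schwarz inequality gives $x(h)<d_h^2$. A slight dilation of $(\sqrt{x_i})_i$ then violates the constraint of $k$ and satisfies the others strictly. So $k$ is not redundant, for these weights or for nearby ones. ∎

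Condition (d) can be checked in $O(pm^4)$ operations. When it holds, a path has at most $m+1$ group-supports.

## 6. Monotone shrinkage and nested supports

A group may leave while its variables remain covered by other groups. The two other properties of Definition 1 therefore hold more widely.

**Theorem 9.**

*(i) Shrinkage is monotone for all weights and all $y$ if and only if $B\beta\ge0$ for every basic $\beta$.*

*(ii) Supports are nested for all weights and all $y$ if and only if, for every basic $\beta$, each group with $\beta_g<0$ is covered by the other groups of $\operatorname{supp}(\beta)$.*

**Proof.** Both conditions are necessary by Lemma 6 and (2). Under the condition in (i), Lemma 5 gives $\zeta'\ge\zeta$ on $\operatorname{supp}(y)$ for $\lambda'<\lambda$, and (2) gives monotone shrinkage.

For sufficiency in (ii), suppose that $\hat w_i(\lambda)\ne0=\hat w_i(\lambda')$ with $\lambda'<\lambda$. Then $y_i\neq0$, and multipliers at $\lambda'$ vanish on the groups containing $i$. Increasing the weights of these groups therefore leaves the solution at $\lambda'$ unchanged.

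Raise all of them above $\|y\|/\lambda'$, so that they are slack at both levels, and let $\alpha^\infty$ be the new vector $\alpha$ at $\lambda$. It violates the original constraint of some $g\ni i$. Otherwise it would solve the original problem, giving $\hat w_i(\lambda)=0$.

Now restore the weight of $g$ alone. Every multiplier at $\lambda$ has $\eta_g>0$, since otherwise it would yield $\alpha^\infty$. Thus $\zeta_i>0=\zeta_i'$, and one of the basic vectors in Lemma 5 has $(B\beta)_i<0$. The other groups containing $i$ are slack at both levels, so they lie outside its support. Hence $\beta_g<0$, and $i$ belongs to no other group of $\operatorname{supp}(\beta)$. ∎

Recall that a matrix is totally unimodular if all its minors lie in $\{0,\pm1\}$.

**Corollary 10.** *Suppose that $[B\ \ \mathbf 1]$ is totally unimodular, possibly after replacing some groups by their complements. Then shrinkage is monotone for all weights and all $y$.*

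**Proof.** Let $\beta$ be basic, defined by $B_{I\mathcal H}$. For $i\in I$ we have $(B\beta)_i=1$. For $i\notin I$,

$$
\det\begin{pmatrix}B_{I\mathcal H}&\mathbf 1\\B_{i\mathcal H}&1\end{pmatrix}=\det(B_{I\mathcal H})\,\big(1-(B\beta)_i\big).
$$

Complementing a group only changes the sign of the left side, which therefore lies in $\{0,\pm1\}$. Since $\det B_{I\mathcal H}$ is a nonzero integer, $(B\beta)_i\ge0$. ∎

## 7. Illustrative examples

### 7.1 Mild overlaps and hierarchies

Both forbidden patterns have a variable that lies in three groups. Both also have two intersecting groups, neither of which contains the other. Group-supports are thus nested if each variable lies in at most two groups, as in the first simulation of Obozinski et al. (2011). They are also nested if $\mathcal G$ is a *hierarchy*, meaning that any two groups are disjoint or nested.

The incidence matrix of a union of two hierarchies is totally unimodular (Schrijver, 2003, Chapter 41), and $[1,p]$ can be added to either hierarchy. Corollary 10 therefore covers such unions, for example the rows, columns and entries of a matrix.

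### 7.2 Intervals

Interval matrices are totally unimodular, and every arc of a cycle is an interval or the complement of one. Intervals and arcs thus have monotone shrinkage under any weights. Yet three consecutive windows of length at least three on a chain contain $F_3$. For sliding windows, groups can leave although variables cannot.

### 7.3 Three groups with a common variable

Suppose that three groups share a variable, and that each has a variable outside the other two. The basic vector $(1,1,-1)$ then violates Theorem 9(ii). This happens for the edges at a vertex of degree three, and for the ancestor sets of a rooted tree with three leaves.

The example of the introduction is of this kind. At $\lambda^2=172/27$, the vector $\eta=(0,4\lambda,4\lambda)$ gives the values $327/172,\,3,\,3$ for $x(g)$. It is a multiplier, so $\hat w_2=0$. At $\lambda^2=50$, the problem without the first constraint has multiplier $(0,\lambda,\lambda)$, for which $x_1+x_2=2.02>2$. So the first group is selected and $\hat w_2\ne0$.

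### 7.4 No finite list for monotone shrinkage

Let $n\ge3$ be odd. Take the variables $\mathbb Z_n\cup\{*\}$, and let $g_j$ be the complement of $\{j,j+1\}$ for $0\le j<n$. The equations of all rows except $0$ have the unique solution $\beta_{g_j}=(-1)^j$, and $(B\beta)_0=-1$. Deleting any row or column leaves a family of arcs, after placing $*$ in the gap if it remains. So the condition of Theorem 9(i) has infinitely many minimal obstructions, in contrast with Theorem 8.

## 8. Graph Lasso

Let the groups be the edges of a graph. By Sections 7.1 and 7.3, supports are nested for all weights exactly when the maximum degree is at most two. Any weighting that depends only on group size gives equal weights, and in that case the degree plays no role.

**Theorem 11.** *The graph Lasso with equal weights has monotone shrinkage on every graph.*

**Proof.** We may take $d_g=1$. Given a multiplier, let $\nu=\zeta/\lambda$ and $u_i=y_i^2/(1+\nu_i)^2$, so that $|\hat w_i|=|y_i|-\sqrt{u_i}$. Each edge satisfies $u_i+u_j\le\lambda^2$, with equality if $\eta_{ij}>0$. For $\lambda'<\lambda$, consider the disjoint sets

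$$
A=\{i:u_i'>u_i\},\qquad C=\{j:u_j-u_j'>\lambda^2-\lambda'^2\}.
$$

We have $\nu'<\nu$ on $A$ and $\nu<\nu'$ on $C$.

If $\eta_{ij}>0$ and $i\in A$, then $u_j-u_j'\ge(\lambda^2-u_i)-(\lambda'^2-u_i')$, so $j\in C$. Summing over edges gives $\nu(A)\le\nu(C)$.

If $\eta'_{ij}>0$ and $j\in C$, then $u_i'-u_i\ge(\lambda'^2-u_j')-(\lambda^2-u_j)>0$, so $i\in A$. This gives $\nu'(C)\le\nu'(A)$.

Hence $\nu(A)\le\nu(C)\le\nu'(C)\le\nu'(A)$, which forces $A=\varnothing$. ∎

## 9. Length of the path

For fixed $y$, the group-support determines the support, so a path has at most $2^m$ supports. Overlap alone can nearly attain this bound.

**Theorem 12.** *For every $n\ge1$, there are groups, weights and data of each of the following kinds.*

| | Groups | Variables | The path visits at least |
|---|---|---|---|
| (a) | $n+1$ groups | at most $(n+1)^2$ | $2^n+1$ supports |
| (b) | intervals | $2n+3$ | $2^n$ group-supports |
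| (c) | weighted edges of a graph of maximum degree three | $7n+1$ | $2^n$ supports |
| (d) | triples of equal weight, at most three per variable | $31n-2$ | $2^n$ supports |

The proof is in Appendix A. In (b), the supports are nested by Corollary 10, so there are at most $p+1$ of them. Parts (c) and (d) show that Theorem 11 needs both equal weights and groups of size two.

## 10. Conclusion

Two small overlap patterns decide whether the latent group Lasso ranks its groups for every choice of weights and data. Ranking the variables is a weaker requirement, met by intervals and by equally weighted graphs. Outside these classes, an orthonormal design does not prevent exponentially long paths.

Our results do not cover correlated designs, and the examples of Theorem 12 use finely tuned data. We also leave open whether the conditions of Theorem 9 can be tested in polynomial time.

## References

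- A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139:165–170, 1990.
- B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Ann. Stat.*, 32:407–499, 2004.
- F. Granot and A. F. Veinott. Substitutes, complements and ripples in network flows. *Math. Oper. Res.*, 10:471–497, 1985.
- V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 159–175, 1972.
- J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012. arXiv:1205.0079.
- K. G. Murty. Computational complexity of complementary pivot methods. *Math. Program. Study*, 7:61–73, 1978.
- G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.
- G. Obozinski, L. Jacob and J.-P. Vert. Group Lasso with overlaps: the latent group Lasso approach. arXiv:1110.0413, 2011.
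- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- S. Villa, L. Rosasco, S. Mosci and A. Verri. Proximal methods for the latent group lasso penalty. *Comput. Optim. Appl.*, 2014. arXiv:1209.0368.
- H. Yan and K. Levin. Estimating multiple weighted networks with node-sparse differences and shared low-rank structure. arXiv:2506.15915, 2025.
- X. Yan and J. Bien. Hierarchical sparse modeling: a choice of two group lasso formulations. *Stat. Sci.*, 2017. arXiv:1512.01631.
- M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. Ser. B*, 68:49–67, 2006.
- N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.*, 5:255–266, 1973.

## Appendix A. Proof of Theorem 12

All four constructions use the same sequence. Given $\sigma\in\{\pm1\}^n$, set $s_{n+1}=0$ and $s_k=\sigma_k(2^{-k}-s_{k+1})$. Downward induction gives, for $1\le k\le n$,

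$$
0<\sigma_ks_k<2^{1-k},\qquad s_{k+1}=2^{-k}-|s_k| .\tag{5}
$$

### A.1 Few groups

Let $\rho_k=4^{-k}$. For $1\le k\le n$, put $a_{k0}=1-\rho_k$, and $a_{kj}=2\rho_k/\rho_j$ for $1\le j<k$. These numbers lie in $(0,1)$.

For $0\le k\le n$, let $\pi_k$ be the law of the random set $\{0\le j<k:U\le a_{kj}\}$, with $U$ uniform on $[0,1]$. It has at most $k+1$ atoms, one of which is $\varnothing$. For each atom $R$, create a variable $(k,R)$ that belongs to $g_k$ and to the groups $g_j$ with $j\in R$. There are at most $(n+1)^2$ variables.

With $z_0=1$ and $z_k=1-2^{1-k}\rho_k$ for $k\ge1$, set

$$
d_{g_k}=\epsilon^k,\qquad y_{(k,R)}=\epsilon^k(1+\epsilon z_k)\sqrt{\pi_k(R)} .
$$

Fix $\sigma$, take $\lambda=1-\epsilon s_1$, and define recursively $t_k=z_k+s_1-\sum_{j<k}a_{kj}(t_j)_+$. By (5),

$$
s_k=s_1+1-2^{1-k}-2\sum_{j=1}^{k-1}(s_j)_+ .
$$

Induction then gives $t_0=1+s_1>0$ and $t_k=\rho_ks_k$ for $k\ge1$.

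We claim that, as $\epsilon\to0$, every multiplier satisfies $\eta_k=0$ if $t_k<0$, and $\eta_k=\epsilon t_k+O(\epsilon^2)$ if $t_k>0$. Assume this for all $j<k$. For $l>k$, the constraint of $g_l$ shows that the variables $(l,R)$ contribute at most $\epsilon^{2l}$ to $x(g_k)$. Therefore

$$
\frac{x(g_k)}{d_{g_k}^2}=\sum_R\pi_k(R)\frac{(1+\epsilon z_k)^2}{(\lambda+\eta_k+\sum_{j\in R}\eta_j)^2}+O(\epsilon^2).
$$

If $\eta_k>0$, the left side equals one, so $\eta_k=O(\epsilon)$ in every case. The right side then expands as $1+2(\epsilon t_k-\eta_k)+O(\epsilon^2)$. It is at most one, with equality if $\eta_k>0$, which proves the claim.

For $\epsilon$ small enough for all $\sigma$, the variable $(0,\varnothing)$ is selected, and for $k\geq1$ the variable $(k,\varnothing)$ is selected exactly when $\sigma_k=1$. Together with the empty support at large $\lambda$, this proves (a).

### A.2 A perturbation lemma

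Fix $b\in\mathbb R^{\mathcal G}$ and $\ell\in\mathbb R^p$. Call $\mathcal H\subset\mathcal G$ *admissible* if:

1. $[B_{\mathcal H}\ \ \mathbf 1]$ is square and invertible;
2. $\ell=B_{\mathcal H}\mu+\tau\mathbf 1$ for some $\mu>0$ and $\tau\in\mathbb R$;
3. some $\delta\in\mathbb R^p$ satisfies $\delta(g)=b_g$ on $\mathcal H$ and $\delta(g)<b_g$ elsewhere.

**Lemma 13.** *Let $y=\ell+L\mathbf 1$ and $d_g^2=|g|+\epsilon b_g$. For $L$ large and then $\epsilon>0$ small, every admissible set is the group-support at a regular point of the path.*

**Proof.** Put $x=\mathbf 1+\epsilon\delta$, whose tight groups are those of $\mathcal H$. Solve $(y_i/\sqrt{x_i})_i=B_{\mathcal H}\eta+\lambda\mathbf 1$ for $(\eta,\lambda)$. As $\epsilon\to0$, the solution tends to $(\mu,\tau+L)$. For large $L$, both this vector and $y$ are positive. So $\eta$ is a multiplier and the point is regular. There are finitely many admissible sets, so one choice of $L$ and $\epsilon$ serves for all. ∎

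### A.3 Intervals

Take points $L_0<L_{n+1}<\dots<L_1<R_1<\dots<R_{n+1}<R_0$. The variables are the $2n+3$ gaps between consecutive points. The groups are $[L_0,L_1]$ and $[R_1,R_0]$, with $b=0$, and for $1\le k\le n$ the members of the pairs

$$
\mathcal P_k^+=\{[L_k,R_{k+1}],\,[L_{k+1},R_k]\},\qquad
\mathcal P_k^-=\{[L_{k+1},L_k],\,[R_k,R_{k+1}]\},
$$

with $b=2^{-k}$. Let $\mathcal H_\sigma$ consist of the first two groups and the pairs $\mathcal P_k^{\sigma_k}$.

View each interval as an edge between its endpoints. Then $\mathcal H_\sigma$ and $[L_0,R_0]$ form a spanning tree on the $2n+4$ points, which gives condition 1.

Assign the value $s_k$ to $R_k$ and $-s_k$ to $L_k$, with $s_0=s_1$, and let $\delta$ be the vector of increments across the gaps. On $\mathcal P_k^\pm$ we have $\delta(g)=s_{k+1}\pm s_k$, so condition 3 follows from (5).

Let $E_k$ be the indicator of $[L_k,R_k]$. The indicators in $\mathcal P_k^\pm$ sum to $E_{k+1}\pm E_k$, and those of the first two groups sum to $\mathbf 1-E_1$. With $f_k=2^{n-k}$, take

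$$
\ell=-f_0E_1+\sum_{k=1}^nf_kE_{k+1}.
$$

Give the coefficient $\mu_0$ to the first two groups and $\mu_k$ to both groups of $\mathcal P_k^{\sigma_k}$. The identity in condition 2 holds with $\tau=-\mu_0$, $\mu_n=f_n$ and $\mu_k=f_k\pm\mu_{k+1}$, for signs depending on $\sigma$. Downward induction gives $0<\mu_k<2f_k$. Lemma 13 now proves (b).

### A.4 Weighted graphs

For $1\le k\le n$, take a path $P_k$ with vertices $k^1,k^2,k^3,k^4$ and a path $Q_k$ with vertices $\bar k^1,\bar k^2$. Append a fifth vertex to $P_1$. This gives $6n+1$ variables. The $4n+1$ path edges are groups with $b=0$. Add the following groups, which we call *links*.

| Link into | Sign $+$ | Sign $-$ | $b$ |
|---|---|---|---|
| $P_{k+1}$, for $k<n$ | $\{k^3,(k+1)^1\}$ | $\{k^4,(k+1)^1\}$ | $2^{-k}$ |
| $Q_k$, for $k\le n$ | $\{\bar k^1\}$ | $\{k^2,\bar k^1\}$ | $0$ |

Let $\mathcal H_\sigma$ consist of the path edges and, for each $k$, the links of sign $\sigma_k$. Let $\delta$ alternate in sign along each path, starting with $s_k$ on $P_k$ and with $\min(s_k,0)$ on $Q_k$. Condition 3 follows from (5).

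Consider the linear map that takes the alternating sum of a vector along each of the $2n$ paths. The indicators of the path edges form a basis of its kernel. The other columns of $[B_{\mathcal H_\sigma}\ \ \mathbf 1]$ have the following images:

- $\mathbf 1$ is sent to $e_{P_1}$;
- the link into $P_{k+1}$ is sent to $e_{P_{k+1}}\pm e_{P_k}$;
- the link into $Q_k$ is sent to $e_{Q_k}$ or to $e_{Q_k}-e_{P_k}$.

These images form a triangular basis, which gives condition 1.

Choose $\ell$ with alternating sum $1$ on each $Q_k$ and $f_k=4^{n+1-k}$ on each $P_k$. In the expansion of $\ell$, the link into $Q_k$ has coefficient $1$. For $k\ge2$, the coefficient $\mu_k$ of the link into $P_k$ satisfies $|\mu_k-f_k|\le|\mu_{k+1}|+1$, where $\mu_{n+1}=0$. Hence $0<\mu_k<2f_k$. Adding to $\ell$ a large multiple of the sum of the path edge indicators makes the remaining coefficients positive for all $\sigma$. So Lemma 13 applies.

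Finally, add a new variable to each singleton $\{\bar k^1\}$, with observation zero. The multipliers are unchanged and the $2^n$ points stay regular. By Lemma 3, we can make the new observations slightly positive without changing these group-supports. The $k$th new variable is then selected exactly when $\sigma_k=1$. The resulting graph has $7n+1$ vertices, $8n-1$ edges and maximum degree three. This proves (c).

### A.5 Triples with equal weights

Rescale the weights of the preceding example so that $d_e<1$ for every edge $e$, which only rescales $\lambda$. For each edge, create three variables forming a group $T_e=\{e',e'',e'''\}$, and replace $e$ by $e\cup\{e'\}$. Give every group weight one. On $T_e$, take the observations $Nu_e$, where $u_e=(\sqrt{1-d_e^2},\,d_e,\,0)$.

Fix one of the $2^n$ values of $\lambda$. By Lemma 2, $\alpha$ maximizes $\langle y,\alpha\rangle-\lambda\|\alpha\|^2/2$ over the compact set $K$. The vector equal to $u_e$ on each $T_e$ and to zero elsewhere lies in $K$. Comparing $\alpha$ with it gives

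$$
\sum_e\big(1-\langle u_e,\alpha_{T_e}\rangle\big)=O(1/N).
$$

Since $\|\alpha_{T_e}\|\le1$, it follows that $\alpha_{T_e}\to u_e$ as $N\to\infty$.

The coordinates of any multiplier on the groups $e\cup\{e'\}$ form a multiplier of the graph problem with weights $(1-\alpha_{e'}^2)^{1/2}$. These weights tend to $d_e$. By Lemma 3, for large $N$ the original variables have the same support as in Appendix A.4, at each of the $2^n$ values of $\lambda$. The number of variables is $7n+1+3(8n-1)=31n-2$, and each lies in at most three groups. This proves (d). ∎
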